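\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{cond}{Condition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Eb}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\EE}{\mathcal E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Optimal Intrinsic Weights for Marked Point Processes:\\
Kriging of the Mean on Arbitrary Stationary Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A stationary random field is observed at the points of an independent
stationary point process on $\R^d$. On a lattice, Grenander's theorem says
that the arithmetic mean is asymptotically as good as the best linear
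unbiased (kriging) estimator of the expectation. We determine what replaces
this theorem on irregular patterns. For the Mat\'ern, Cauchy and many other
covariance models, and for every point process of finite intensity, the
normalized kriging variance converges almost surely to the least asymptotic
variance of an intrinsically weighted mean. No mixing, minimum distance or
nugget effect is required. Local weights come arbitrarily close to the
optimum, and for Gaussian fields they can be learned from one realization
without asymptotic loss. Equal weights are optimal for all covariances only
on a lattice or on two translates of a lattice. For band-limited fields and
Poisson, Cox or Gibbs designs there is a transition at the Nyquist density,
above which kriging beats every intrinsic weighting and even the continuous
average over the window.
\end{abstract}

\section{Introduction}

Measurements at irregularly placed locations are rarely best averaged with
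equal weights, because the observations in a cluster partly repeat each
other. There are two traditions for choosing weights. Geostatistics uses the
best linear unbiased estimator, or kriging of the mean, whose weights solve
one linear system involving all locations in the window \cite{Chiles}. In the
theory of marked point processes, a weight is a further stationary mark.
Malinowski, Schlather and Zhang \cite{MSZ} call the resulting averages
\emph{intrinsically weighted means}. They find variance-minimizing weights
for pooling several realizations, and they note that kriging has the
algebraic form of such a mean. It remains to ask which weights are best
\emph{within} a realization, and whether a stationary mark can do as well as
kriging, whose weights change with the window.

We answer these questions in the random field model
$\{(t,Y(t),z(t)):t\in\Phi\}$, where $Y$ is a stationary field, $\Phi$ is an
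independent stationary point process and the weights $z$ are determined by
$\Phi$. As an introductory example, let $d=1$ and let $Y$ have covariance
$e^{-|t|}$. By the Markov structure, the unnormalized kriging weight of a
point with adjacent gaps $\Delta,\Delta'$ is
$\frac12\tanh(\Delta/2)+\frac12\tanh(\Delta'/2)$. Apart from the two end
points, this is a stationary mark, and the ergodic theorem gives the
asymptotic variance. In general no such formula is available, and there are
three obstacles:

\begin{itemize}
\item \emph{Close points:} For a Poisson process, the smallest eigenvalue of
the covariance matrix tends to zero as the window grows. A tight cluster
reveals derivatives of a smooth field and may receive huge weights of both
signs. Such clusters are rare, but eigenvalue interlacing gives no control of
a single quadratic form of the inverse matrix.
\item \emph{Analytic fields:} With a Cauchy or Gaussian covariance, the
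values on one ball determine the whole field. The smooth cut-off functions
normally used to separate distant regions are then unavailable.
\item \emph{Band-limited fields:} Here the data may determine the field, to
high precision, on a region whose volume exceeds that of the window by a
fixed factor. No stationary mark can use this information.
\end{itemize}

Our main result, Theorem~\ref{thm:limit}, shows that the first two obstacles
do not affect the answer: the normalized kriging variance converges to the
infimum of the asymptotic variances of intrinsically weighted means. For a
large class of covariances this holds on \emph{every} ergodic point process
of finite intensity. The key is an inequality which bounds the information
gained from additional observations by their number, wherever they are
placed. The third obstacle is real, and we locate the intensity at which it
appears.

The closest earlier results concern lattices. Grenander \cite{Grenander}
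proved that equal weights are asymptotically efficient when the spectral
density is positive and continuous. The kriging variance is then a
Christoffel function, whose asymptotics are known in great generality
\cite{Adenstedt,MNT,Totik}. That theory depends on polynomials and does not
apply to irregular patterns. Limit theorems for random designs, such as
\cite{BYY,Karr,Lahiri}, treat statistics of a prescribed form. Likelihood
theory on increasing domains usually relies on uniformly well-conditioned
covariance matrices, obtained from a minimum distance or a nugget effect
\cite{Bachoc,BF,MM}. We know of no earlier result that identifies the limit
of the kriging variance even for a planar Poisson process and an exponential
covariance.

Section~\ref{sec:setup} introduces the two kinds of weights, and
Section~\ref{sec:local} compares them on arbitrary finite sets.
Section~\ref{sec:estimation} contains the limit theorem, the classification
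of the designs on which equal weights are optimal, and an efficient estimator
for unknown covariance. Band-limited fields are treated in
Section~\ref{sec:band}. The longer proofs are given in the appendices.

\section{Kriging weights and intrinsic weights}\label{sec:setup}

We write $|A|$ for volume, $\#E$ for cardinality and
$\Box_\eps=[-\eps,\eps]^d$. The Fourier transform is
$\hat h(k)=\int e^{-2\pi ik\cdot x}h(x)\,dx$, and the \emph{spectrum} of $h$
is the support of $\hat h$. Let
$\|f\|_*=\sum_{j\in\mathbb Z^d}\sup_{j+[0,1]^d}|f|$. Throughout, a
\emph{spectral density} is an even continuous function $g\ge0$ with $g(0)>0$
and $\|g\|_*<\infty$. The field $Y$ has unknown constant mean $\mu$ and
covariance $C(t)=\int e^{2\pi ik\cdot t}g(k)\,dk$.

\begin{cond}[Moderate decay]\label{cond}
The density $g$ is strictly positive and $\log g$ is uniformly continuous.
\end{cond}

This holds for all Mat\'ern covariances and for powered exponential
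covariances with exponent less than $2$. It also holds for the Cauchy
covariances $(1+|t|^2)^{-\beta}$, $\beta>d/2$, which are analytic. It is
preserved under sums and linear changes of coordinates.

For a finite set $E$, let $\Sigma_g=(C(s-t))_{s,t\in E}$. This matrix is
positive definite because $g>0$ near $0$. Put
\[
 w=\Sigma_g^{-1}\1,\qquad I_g(E)=\1'\Sigma_g^{-1}\1,\qquad I_g(\emptyset)=0 .
\]
The kriging estimator is $\hat\mu_{\rm kr}=\sum_t w(t)Y(t)/I_g(E)$, with
variance $1/I_g(E)$. For other weights $z\in\R^E$, let
$L_g(z)=2\,\1'z-z'\Sigma_gz$. Then
\begin{equation}\label{eq:primal}
 I_g(E)-L_g(z)=\Var\sum_{t\in E}\bigl(w(t)-z(t)\bigr)Y(t)\ \ge0 .
\end{equation}
The reproducing kernel Hilbert space of $C$ has the norm
$\|h\|_g^2=\int|\hat h|^2/g$, with $0/0=0$. Hence
\begin{equation}\label{eq:dual}
 y'\Sigma_g^{-1}y=\min\{\|h\|_g^2:\ h=y\text{ on }E\},\qquad y\in\R^E .
\end{equation}
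In particular, $I_g(E)$ increases with $E$ and decreases with $g$.

For a locally finite set $\varphi$, let $\varphi_r$ consist of those points
of $\varphi$ whose distance to all other points is at least $r$.

\begin{defn}
An \emph{intrinsic weight} is a bounded measurable real function
$z(t)=z(t,\varphi)$, $t\in\varphi$, that satisfies
$z(t+x,\varphi+x)=z(t,\varphi)$ and, for some $r>0$, vanishes outside
$\varphi_r$. It is \emph{local} if it depends only on the pattern within a
fixed distance of $t$. The linear space of all intrinsic weights is denoted
by $\ZZ$.
\end{defn}

Unlike \cite{MSZ}, we allow negative weights, as kriging does. Otherwise the
class is deliberately small, which strengthens the statement that it can
match kriging.

The next two lemmas are standard in substance; see \cite{BF} for the first
and \cite{DMS} for the idea of the second.

\begin{lem}\label{lem:sep}
Let $E$ be finite with mutual distances at least $r$, where $0<r\le1$.
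\begin{itemize}
\item[(a)] For all measurable $f$ and $C'$, the operator norms satisfy
\[
 \|\Sigma_f\|\le K_dr^{-d}\|f\|_*,\qquad
 \|(C'(s-t))_{s,t\in E}\|\le K_dr^{-d}\|C'\|_* .
\]
\item[(b)] If $f$ is a strictly positive spectral density, then
$\Sigma_f\ge c\,{\rm Id}$, where $c>0$ depends only on $f$ and $r$.
\end{itemize}
\end{lem}
\begin{proof}
The second bound in (a) follows from the row and column sums. For the first,
majorize the indicator of each unit cube by a translate of one smooth bump,
and apply the second bound to its inverse Fourier transform. For (b), let
$\phi$ be a smooth even probability density with compact support. For large
$R$, the matrix belonging to $R^{-d}\phi(\cdot/R)$ has unit diagonal and
off-diagonal absolute row sums at most $1/2$. The density $f$ dominates a
positive multiple of $\phi(\cdot/R)$.
\end{proof}

Fix a countable set of compactly supported continuous functions $C'$ that is
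$\|\cdot\|_*$-dense among all continuous functions of finite norm. On
$\varphi_r$, form the matrix $\Sigma'=(C'(s-t))$. Let $\ZZ_0$ be the
countable family of local intrinsic weights
\[
 z=p(\Sigma')\1\ \text{ on }\varphi_r,\qquad z=0\ \text{ elsewhere},
\]
where $p$ is a polynomial with rational coefficients and $1/r$ is an integer.

\begin{lem}\label{lem:inv}
Given a spectral density $f$ and $r,c,\eta>0$, there are $p$ and $C'$ with
the following property. On every finite set $E$ with mutual distances at
least $r$ and $\Sigma_f\ge c\,{\rm Id}$, the weights $z=p(\Sigma')\1$ satisfy
$L_f(z)\ge I_f(E)-\eta\,\#E$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:sep}(a), the eigenvalues of $\Sigma_f$ lie in a fixed
interval $[c,K]$. Choose $p$ uniformly close to $1/x$ there. Approximate $f$
in $\|\cdot\|_*$ by a smooth function with compact support, and approximate
the inverse Fourier transform of the latter by $C'$. By
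Lemma~\ref{lem:sep}(a), this makes $\|\Sigma'-\Sigma_f\|$, and hence
$\|p(\Sigma')-\Sigma_f^{-1}\|$, arbitrarily small uniformly in $E$. Now use
\eqref{eq:primal}.
\end{proof}

\section{Locality of kriging on arbitrary patterns}\label{sec:local}

The following inequality removes the need for a minimum distance. Let
\[
 g_\eps(k)=\min_{q\in\Box_\eps}g(k+q).
\]
This is again a spectral density if $g_\eps(0)>0$. Condition~\ref{cond} says
that $g_\eps/g\to1$ uniformly as $\eps\to0$.

\begin{thm}[Information in additional points]\label{thm:key}
Let $g$ be any spectral density, let $0<b<\eps$ and let $g_\eps(0)>0$. For
all finite sets $E,D\subset\R^d$,
\[
 \sqrt{I_g(E\cup D)}\le
 \Bigl(\frac{\eps+b}{\eps-b}\Bigr)^{d/2}\sqrt{I_{g_\eps}(E)}
 +\sqrt{\frac{\#D}{b^d\,g_\eps(0)}}\,.
\]
\end{thm}
\begin{proof}
Consider the unit vectors $e_x(k)=b^{-d/2}e^{2\pi ik\cdot x}$ in
$L^2(\Box_{b/2})$. Let $\phi_1,\dots,\phi_{\#D}$ be an orthonormal basis of
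the span of $\{e_t:t\in D\}$, and put
$u(x)=\sum_j|\langle e_x,\phi_j\rangle|^2$. By Bessel's inequality and
Plancherel's theorem,
\begin{equation}\label{eq:u}
 0\le u\le1,\qquad u=1\text{ on }D,\qquad \int u=b^{-d}\,\#D,\qquad
 \operatorname{supp}\hat u\subset\Box_b .
\end{equation}
Thus $\|u\|_g^2\le\int u^2/g_\eps(0)\le\#D/(b^dg_\eps(0))$.

Let $h=1$ on $E$ with $\|h\|_{g_\eps}^2=I_{g_\eps}(E)$, and put $v=(1-u)h$.
Then $u+v=1$ on $E\cup D$. By \eqref{eq:dual}, it remains to bound $\|v\|_g$.

Let $Q_k$ and $Q_k^+$ be the cubes with center $k$ and side lengths $\eps-b$
and $\eps+b$. By \eqref{eq:u}, the values of $\hat v$ on $Q_k$ depend only on
those of $\hat h$ on $Q_k^+$. Multiplication by $1-u$ is a contraction of
$L^2$, so $\int_{Q_k}|\hat v|^2\le\int_{Q_k^+}|\hat h|^2$. Moreover,
$\inf_{Q_k}g\ge\sup_{Q_k^+}g_\eps$. Hence
\[
 \int_{Q_k}|\hat v|^2/g\le\int_{Q_k^+}|\hat h|^2/g_\eps .
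\]
Integration over $k$ gives
$(\eps-b)^d\|v\|_g^2\le(\eps+b)^d\|h\|_{g_\eps}^2$.
\end{proof}

\begin{rem}
The case $E=\emptyset$ gives
\begin{equation}\label{eq:crude}
 I_g(D)\le K_g\,\#D\qquad\text{for all finite }D.
\end{equation}
This case is essentially Vyb\'iral's refinement of the Schur product theorem
\cite{Vybiral}. The new point is to use $1-u$ as a multiplier. It acts as a
cut-off that vanishes exactly on $D$ and hardly moves the spectrum, so it is
available for analytic fields.
\end{rem}

\begin{thm}[Locality]\label{thm:local}
Assume Condition~\ref{cond}. For every $\eta>0$ there is $K<\infty$ with the
following property. For each $r\in\{1,\frac12,\frac13,\dots\}$ there is a
local weight $z\in\ZZ_0$ such that, for all finite $E\subset\R^d$,
\[
 \Var\sum_{t\in E}\bigl(w(t)-z(t,E)\bigr)Y(t)
 \le\eta\,\#E+K\,\#(E\setminus E_r).
\]
\end{thm}
\begin{proof}
Apply Theorem~\ref{thm:key} to $E_r$ and $E\setminus E_r$, with $\eps$ and
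$b/\eps$ small. For any $\delta>0$ this gives
\[
 I_g(E)\le(1+\delta)I_g(E_r)+K\,\#(E\setminus E_r),
\]
where $K$ depends only on $g$ and $\delta$. By \eqref{eq:crude},
$\delta I_g(E_r)\le\delta K_g\#E$. Lemmas~\ref{lem:sep}(b) and \ref{lem:inv}
provide $z\in\ZZ_0$ with $I_g(E_r)\le L_g(z)+\delta\,\#E$. The assertion
follows from \eqref{eq:primal}.
\end{proof}

\section{Optimal estimation of the mean mark}\label{sec:estimation}

From now on, $\Phi$ is a simple, stationary, almost surely non-empty point
process of finite intensity $\lambda$, independent of $Y$. The windows $W_n$
form a convex averaging sequence: they are bounded, convex and increasing,
and their inradii tend to infinity. The conditional variance of the kriging
estimator is $V_n=1/I_g(\Phi\cap W_n)$.

\subsection{The ergodic case}

For a stationary mark $z$, write $m(z)=\Eb\sum_{t\in\Phi\cap[0,1]^d}z(t)$.
For $z\in\ZZ$, let $\xi_z=\sum_{t\in\Phi}z(t)\delta_t$, and let $\Gamma_z$ be
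its Bartlett spectrum \cite[Chap.~8]{DVJ}. This is the translation-bounded
measure with $\Var(\xi_z*\phi)(0)=\int|\hat\phi|^2\,d\Gamma_z$ for Schwartz
functions $\phi$. If $\Phi$ is ergodic, then almost surely
$|W_n|^{-1}\xi_z(W_n)\to m(z)$ and
\begin{equation}\label{eq:erg}
 \frac1{|W_n|}\sum_{s,t\in\Phi\cap W_n}z(s)z(t)C(s-t)\longrightarrow
 \EE_g(z):=g(0)m(z)^2+\int g\,d\Gamma_z .
\end{equation}
Indeed, if $g$ is smooth with compact support, the sum over $s$ can be
extended to all of $\Phi$ with an error $o(|W_n|)$, and the pointwise ergodic
theorem \cite[Sect.~12.2]{DVJ} applies. The general case follows by
approximation from Lemma~\ref{lem:sep}(a).

So if $m(z)=1$, the weighted mean $\sum z(t)Y(t)/\sum z(t)$ over
$\Phi\cap W_n$ has conditional variance asymptotic to $\EE_g(z)/|W_n|$.

\begin{defn}
The \emph{optimal intrinsic variance} is
\[
 \sigma^2(g)=\inf\{\EE_g(z):z\in\ZZ,\ m(z)=1\}.
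\]
\end{defn}

We have $g(0)\le\sigma^2(g)<\infty$, and $g(0)$ is the asymptotic variance of
the continuous average of $Y$ over the window. Local weights give the same
infimum. To see this, approximate $z$ in mean square by its Palm conditional
expectation given the pattern in a large ball, and use
Lemma~\ref{lem:sep}(a).

\begin{thm}[Kriging is asymptotically intrinsic]\label{thm:limit}
Let $\Phi$ be ergodic. Then
\begin{equation}\label{eq:limit}
 |W_n|\,V_n\longrightarrow\sigma^2(g)\qquad\text{almost surely}
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(a)] Condition~\ref{cond} holds.
\item[(b)] The covariance is Gaussian, $g(k)=g(0)e^{-a|k|^2}$, and
$m(U^d)<\infty$, where
\[
 U(t)=\sum_{s\in\Phi,\ 0<|s-t|\le1}\log\frac{e}{|s-t|}.
\]
\item[(c)] $g(k)=G(\alpha|k|)$ with $G$ positive and non-increasing, and the
range parameter $\alpha>0$ lies outside a countable set that depends on $G$
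and on the law of $\Phi$.
\end{itemize}
\end{thm}

The moment condition in (b) holds whenever the product densities of orders up
to $d+1$ are locally bounded, as for Poisson processes.

We derive the theorem from a two-sided bound. A \emph{thinning} of $\Phi$ is
a subset $\Psi$ whose indicator belongs to $\ZZ$. It is \emph{$f$-stable} if,
for some constant $c>0$, almost surely $\Sigma_f\ge c\,{\rm Id}$ on all finite
subsets of $\Psi$.

\begin{prop}\label{prop:sandwich}
Let $\Phi$ be ergodic. Then $\limsup|W_n|V_n\le\sigma^2(g)$ almost surely. If
$g_\eps(0)>0$ and $\Phi$ has $g_\eps$-stable thinnings with intensities
arbitrarily close to $\lambda$, then
$\liminf|W_n|V_n\ge\sigma^2(g_\eps)$ almost surely.
\end{prop}
\begin{proof}
The upper bound follows from \eqref{eq:erg} and the optimality of kriging.

Let $\Psi$ be an $f$-stable thinning, and take $p$ and $C'$ from
Lemma~\ref{lem:inv}. Computed on all of $\Psi$, the weights $z=p(\Sigma')\1$
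belong to $\ZZ$. They differ from those computed on $\Psi\cap W_n$ only at
$o(|W_n|)$ points near the boundary, and by bounded amounts. By
Lemma~\ref{lem:sep}(a) and \eqref{eq:erg},
\[
 \limsup|W_n|^{-1}I_f(\Psi\cap W_n)\le2m(z)-\EE_f(z)+\eta\lambda .
\]
Since $\EE_f(z)\ge\sigma^2(f)m(z)^2$ and $\eta$ is arbitrary,
\begin{equation}\label{eq:thin}
 \limsup|W_n|^{-1}I_f(\Psi\cap W_n)\le1/\sigma^2(f).
\end{equation}
Take $f=g_\eps$, and let $\theta$ be the intensity of $\Phi\setminus\Psi$.
Theorem~\ref{thm:key} gives
\[
 \limsup\,(|W_n|V_n)^{-1/2}\le
 \Bigl(\frac{\eps+b}{\eps-b}\Bigr)^{d/2}\frac1{\sigma(g_\eps)}
 +\sqrt{\frac{\theta}{b^dg_\eps(0)}}\,.
\]
Let first $\theta$ and then $b$ tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
If $g$ is strictly positive, so is $g_\eps$. Then $\Phi_r$ is $g_\eps$-stable
by Lemma~\ref{lem:sep}(b), and its intensity tends to $\lambda$ as $r\to0$.
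So Proposition~\ref{prop:sandwich} applies for every $\eps$. In case (a),
$g_\eps/g\to1$ uniformly, and therefore $\sigma^2(g_\eps)\to\sigma^2(g)$.

In case (c), let $\alpha'>\alpha$ and $\delta>0$. For small $\eps$ we have
$g_\eps(k)\ge(1-\delta)G(\alpha'|k|)$ for all $k$. This follows from
monotonicity if $(\alpha'-\alpha)|k|\ge\alpha\eps\sqrt d$, and from continuity
at $0$ otherwise. Hence \eqref{eq:limit} holds at every continuity point of
the monotone function $\alpha\mapsto\sigma^2(G(\alpha|\cdot|))$.

Case (b) is proved in Appendix~\ref{app:gauss}.
\end{proof}

\subsection{The non-ergodic case}

Let $Q$ be the random ergodic component of $\Phi$, and let $\sigma_Q^2$ be
its optimal intrinsic variance.

\begin{cor}
Assume Condition~\ref{cond}. Then $|W_n|V_n\to\sigma_Q^2$ almost surely. If
$M$ independent copies of $(\Phi,Y)$ are pooled by kriging, the total weight
of the $i$th copy converges to
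$\sigma_{Q_i}^{-2}/\sum_j\sigma_{Q_j}^{-2}$. The conditional variance,
multiplied by $M|W_n|$, converges to $1/\Eb\,\sigma_Q^{-2}$ as first $n$ and
then $M$ tends to infinity.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:limit}(a) to each ergodic component. The pooled
covariance matrix is block diagonal, so the quantities $I_g$ add. Finally,
use the law of large numbers and $\sigma_Q^{-2}\le1/g(0)$.
\end{proof}

This identifies the limit of the inverse-variance weights of \cite{MSZ} when
the mean within each realization is estimated optimally.

\subsection{Equal weights}

Call the arithmetic mean \emph{efficient} if the ratio of its conditional
variance to $V_n$ tends to $1$ almost surely. Part (a) below is the
asymptotic form of the classical row-sum criterion \cite{Zyskind}. Part (b)
is a converse to Grenander's theorem.

\begin{thm}\label{thm:equal}
Let $\Phi$ be ergodic with $\Eb[\#(\Phi\cap[0,1]^d)^2]<\infty$. Consider
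covariances that satisfy Condition~\ref{cond} and $\|C\|_*<\infty$.
\begin{itemize}
\item[(a)] The arithmetic mean is efficient if and only if, almost surely,
$H(t)=\sum_{s\in\Phi}C(t-s)$ has the same value at all $t\in\Phi$.
\item[(b)] It is efficient for all these covariances if and only if $\Phi$ is
almost surely a translate of a lattice or a union of two translates of a
lattice.
\end{itemize}
\end{thm}
\begin{proof}
(a) For bounded stationary marks $y,z$ determined by $\Phi$, the expression
\[
 \EE(y,z)=\Eb\sum_{t\in\Phi\cap[0,1]^d}\ \sum_{s\in\Phi}y(t)z(s)C(t-s)
\]
converges absolutely. It is the almost sure limit of the normalized double
sums over $W_n$. Indeed, pairs with $s\notin W_n$ are negligible: treat those
with $|s-t|>R$ by the ergodic theorem, and the others by applying it to $W_n$
and to its inner parallel set.

So $\EE$ is symmetric and positive semidefinite. Replacing $z$ by
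$z\1_{\Phi_r}$ and letting $r\to0$ shows that the infimum of $\EE(z,z)$ under
$m(z)=1$ is $\sigma^2(g)$. The constant weight attains it if and only if
$\EE(y,1)=m(yH)$ vanishes whenever $m(y)=0$. This means that $H$ is constant
under the Palm distribution. By ergodicity, this is the stated condition, and
Theorem~\ref{thm:limit}(a) completes the argument.

(b) On one or two translates of a lattice, translations and point reflections
act transitively, so $H$ is constant. Conversely, apply (a) to
$C(t)=e^{-|t|}\cos(2\pi q\cdot t)$ for all $q\in\mathbb Q^d$. By uniqueness
of Fourier transforms, the finite measure
$\sum_{s\in\Phi}e^{-|s-t|}(\delta_{s-t}+\delta_{t-s})$ does not depend on
$t\in\Phi$. Hence neither does
\[
 N(v)=\1_\Phi(t+v)+\1_\Phi(t-v).
\]
The set $\{v:N(v)=2\}$ is the group of periods of $\Phi$.

Suppose that $t$, $t+a$ and $t+b$ belong to $\Phi$ and lie in three different
cosets of this group. Then $N(a)=N(b)=N(a-b)=1$. Evaluating these three
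numbers at $t+b$, $t+a$ and $t$, respectively, gives
\[
 3=2\bigl[\1_\Phi(t+a+b)+\1_\Phi(t+a-b)+\1_\Phi(t-a+b)\bigr],
\]
which is impossible. So $\Phi$ consists of at most two cosets. The group is
discrete, and it has full rank because $\lambda>0$.
\end{proof}

\subsection{Variance minimization with unknown covariance}

The weights above depend on $C$. We now construct a single estimator that
does as well without knowing $C$. It combines the family $\ZZ_0$ with a
lag-window estimate, in the spirit of Hannan's estimator for time series
\cite{Hannan}.

Enumerate $\ZZ_0$ as $z_1,z_2,\dots$, inserting zero weights if necessary, so
that $|z_j|\le j$ and $z_j$ vanishes outside $\varphi_{1/j}$. For a set $E$
of $N$ points, put $J=\lceil\log N\rceil$ and $b=N^{-1/(2d)}$. Let $\bar Y$
be the arithmetic mean over $E_{1/J}$, and let
$\chi(t)=b^{-d}\int_{\Box_{b/2}}e^{2\pi ik\cdot t}dk$. For $i,j\le J$ define
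\[
 \hat G_{ij}=\frac1N\sum_{s,t\in E}z_i(s)z_j(t)\chi(s-t)
 (Y(s)-\bar Y)(Y(t)-\bar Y),\qquad
 \nu_j=\frac1N\sum_{t\in E}z_j(t),
\]
and set
\[
 \hat a=(\hat G+J^{-1}{\rm Id})^{-1}\nu,\qquad
 \hat z=\sum_{j\le J}\hat a_jz_j,\qquad
 \hat\mu=\frac{\sum_t\hat z(t)Y(t)}{\sum_t\hat z(t)} .
\]

\begin{thm}[Efficiency without a covariance model]\label{thm:adapt}
Let $Y$ be Gaussian and assume Condition~\ref{cond}. Let $E$ run through any
sequence of deterministic finite sets with $N=\#E\to\infty$ and
\begin{equation}\label{eq:tight}
 \lim_{r\to0}\ \limsup_{N\to\infty}\ N^{-1}\#(E\setminus E_r)=0 .
\end{equation}
Then $I_g(E)$ is of exact order $N$, and in probability
\[
 \sqrt N\,(\hat\mu-\hat\mu_{\rm kr})\to0,\qquad
 \sum_t\hat z(t)\big/I_g(E)\to1 .
\]
Consequently, $(\sum_t\hat z(t))^{1/2}(\hat\mu-\mu)$ is asymptotically
standard normal.
\end{thm}

The proof is given in Appendix~\ref{app:adapt}. By the ergodic theorem,
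$E=\Phi\cap W_n$ satisfies \eqref{eq:tight} almost surely for every $\Phi$
considered here, ergodic or not. The theorem also covers non-stationary
designs, and it does not require that the design identify $C$.

\section{Application to band-limited processes}\label{sec:band}

We now let $g$ vanish and put $S=\{g>0\}$. We call $\Phi$ \emph{deletion
tolerant} if its reduced Palm distribution is absolutely continuous with
respect to its law; cf.\ \cite{HS}. Poisson processes, Cox processes with a
random intensity function, and Gibbs processes have this property. Write
$V_T=1/I_g(\Phi\cap[0,T]^d)$.

\begin{thm}[Transition at the Nyquist density]\label{thm:nyquist}
Let $\Phi$ be ergodic and deletion tolerant.
\begin{itemize}
\item[(a)] If $\lambda<|S|$, then almost surely
\[
 g(0)<\liminf T^dV_T\le\limsup T^dV_T\le\sigma^2(g).
\]
If $g(k)=G(\alpha|k|)$ with $G$ non-increasing, then \eqref{eq:limit} holds
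for all but countably many of those $\alpha$ for which $\lambda<|S|$.
\item[(b)] If $S$ is bounded and $\lambda>|\bar S|$, then almost surely
\[
 \limsup T^dV_T<g(0)=\sigma^2(g).
\]
\end{itemize}
\end{thm}

Below the threshold, sampling causes a definite loss. Above it, intrinsic
weights can make the loss arbitrarily small, and kriging does strictly
better by extrapolating beyond the window. On the line we can compute this
gain, and it depends on the design only through its intensity.

\begin{thm}\label{thm:sine}
Let $d=1$, let $S$ be a bounded interval, and let $\Phi$ be any ergodic point
process with $|S|<\lambda<\infty$. Then almost surely
\[
 T\,V_T\longrightarrow g(0)\,\sin\frac{\pi|S|}{2\lambda}.
\]
\end{thm}

For a lattice, Theorem~\ref{thm:sine} is a known result on Christoffel
functions \cite{Totik}, and our proof reduces every other design to that
case. The proofs are given in Appendix~\ref{app:band}.

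\begin{rem}
The volume $|S|$ is Landau's critical density \cite{Landau}. However,
Poisson processes are never sets of stable sampling \cite{BG}, so the usual
sampling inequalities cannot be applied directly. Lemma~\ref{lem:dim} below
uses a dimension count instead. Related arguments for the completeness of
random exponentials appear in \cite{Critical,Ghosh}. Turning bounded cardinal
functions into stable interpolation by means of a window with small spectrum
is a familiar device; see \cite{OU}.
\end{rem}

\section{Discussion}

In the random field model, the geostatistical and the point process approach
to weighting have the same asymptotic optimum for a broad class of
covariances, whatever the stationary design. Bounded local weights approach
this optimum, and for Gaussian fields it is attainable without a covariance
model. Equal weights, by contrast, owe their universal efficiency to the
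symmetry of the design. The two approaches part when a band-limited field is
sampled above its Nyquist density.

Some questions remain open. We do not know whether the exceptional range
parameters in Theorems~\ref{thm:limit}(c) and \ref{thm:nyquist}(a) actually
occur. We have not treated the critical intensity $\lambda=|S|$, or
determined the limit above it for $d\ge2$. Theorem~\ref{thm:adapt} gives no
rate, and its estimator has not been tuned for small samples. Finally, all
results assume that the field is independent of the locations.

\appendix

\section{Proof of Theorem \ref{thm:limit}(b)}\label{app:gauss}

For a large integer $\ell$, let $\Psi=\{t\in\Phi:U(t)\le\ell\}$. Then
$\Psi\subset\Phi_r$ with $r=e^{-\ell}$, and each point of $\Psi$ has at most
$\ell$ other points of $\Phi$ within distance $1$. By the moment condition,
$\Phi\setminus\Psi$ has intensity $\theta=o(\ell^{-d})$. Constants in this
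proof do not depend on $\ell$.

Fix a real Schwartz function $\rho$ with compact spectrum such that
$|\rho|\le\rho(0)=1$ and $|\rho(x)|\le1/(2|x|)$ for $|x|\ge1$. For $t\in\Psi$
put
\[
 \psi_t(x)=\rho(x-t)^{2\ell}\prod_{s\in\Phi,\ 0<|s-t|\le1}
 \frac{\sin\bigl((s-x)\cdot(s-t)/|s-t|\bigr)}{\sin|s-t|}.
\]
This function equals $1$ at $t$ and vanishes at the other points of $\Phi$
within distance $1$. Its spectrum lies in a ball of radius $O(\ell)$ about
$0$. Since $\sin x\ge x/e$ on $[0,1]$, we have
$|\psi_t(x)|\le e^\ell|\rho(x-t)|^{2\ell}$.

Every unit cube contains $O(\ell)$ points of $\Psi$. So the off-diagonal
absolute row and column sums of $(\psi_t(s))_{s,t\in\Psi}$ are
$O(\ell(e/4)^\ell)$, which is less than $1/2$ for large $\ell$. Also,
$\|\sum y_t\psi_t\|_2=O(\ell e^\ell)\,|y|$ by the Cauchy--Schwarz inequality.
Hence any data $y$ on a finite subset of $\Psi$ are interpolated by a
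combination of the $\psi_t$ with $L^2$-norm $O(\ell e^\ell)|y|$. By
\eqref{eq:dual},
\[
 \Sigma_{g_\eps}\ge e^{-K_1\ell^2}\,{\rm Id}\quad\text{on }\Psi,
 \qquad\text{for all }\eps\le1 .
\]

By Lemma~\ref{lem:sep}(a), for $K_2$ large the part of $g$ on
$\{|k|>K_2\ell\}$ contributes a matrix of norm at most $e^{-2K_1\ell^2}$. Let
$0<\gamma<1$ and $\eps=\gamma/\ell$. On $\{|k|\le K_2\ell\}$ we have
$g\le e^{K_3\gamma}g_\eps$. Therefore
\[
 \Sigma_g\le\bigl(e^{K_3\gamma}+e^{-K_1\ell^2}\bigr)\Sigma_{g_\eps}
 \quad\text{on }\Psi .
\]
Now use Theorem~\ref{thm:key} with $b=\gamma\eps$, and \eqref{eq:thin} with
$f=g$. This gives
\[
 \limsup\,(|W_n|V_n)^{-1/2}\le
 \Bigl(\frac{1+\gamma}{1-\gamma}\Bigr)^{d/2}
 \frac{(e^{K_3\gamma}+e^{-K_1\ell^2})^{1/2}}{\sigma(g)}
 +\sqrt{\frac{\theta\ell^d}{\gamma^{2d}g_1(0)}}\,.
\]
Let $\ell\to\infty$ and then $\gamma\to0$. The opposite bound is in
Proposition~\ref{prop:sandwich}. \qed

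\section{Proof of Theorem \ref{thm:adapt}}\label{app:adapt}

Write $I=I_g(E)$. By \eqref{eq:crude}, $I=O(N)$. For small fixed $r$,
Lemma~\ref{lem:sep}(a) and \eqref{eq:tight} give $I\ge I_g(E_r)\ge cN$
eventually. Since $\hat z$ is unchanged when a constant is added to $Y$, we
may assume $\mu=0$. We write $O_*$ for bounds in probability up to powers of
$J$.

\emph{Step 1: replacing the estimated weights.} The weights $z_1,\dots,z_J$
and the mean $\bar Y$ involve only the set $E_{1/J}$, which eventually has at
least $N/2$ points. On this set, let $X=(\chi(s-t))$, which is positive
semidefinite with unit diagonal. Lemma~\ref{lem:sep}(a) gives
\[
 \|\Sigma_g\|=O_*(1),\qquad \|X\|=O_*(N^{1/2}),\qquad
 \operatorname{tr}X^2\le N\|X\|=O_*(N^{3/2}).
\]
In particular, $\bar Y=O_*(N^{-1/2})$.

Define $\tilde G$ like $\hat G$, with $0$ in place of $\bar Y$, and let
$G=\Eb\tilde G$. Then $G_{ij}=N^{-1}z_i'\Sigma_{\bar g}z_j$, where
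$\bar g(k)$ is the average of $g$ over $k+\Box_{b/2}$. By
Condition~\ref{cond}, $\bar g/g\to1$ uniformly. The variance formula for
Gaussian quadratic forms gives
\[
 \Var\tilde G_{ij}\le2N^{-2}J^4\|\Sigma_g\|^2\operatorname{tr}X^2
 =O_*(N^{-1/2}).
\]
In the seminorm defined by $X/N$, the vector $z_jY$ has size $O_*(1)$ and
$z_j\bar Y$ has size $O_*(N^{-1/4})$. Hence $\hat G-G=O_*(N^{-1/4})$.

Put $a=(G+J^{-1}{\rm Id})^{-1}\nu$ and $z=\sum a_jz_j$. Both $G$ and $\hat G$
are positive semidefinite, so $\hat a-a=O_*(N^{-1/4})$. Since
$\sum_tz_j(t)Y(t)=O_*(N^{1/2})$, it follows that
\begin{equation}\label{eq:hat}
 \sum_t(\hat z-z)(t)Y(t)=O_*(N^{1/4}),\qquad
 \sum_t(\hat z-z)(t)=O_*(N^{3/4}).
\end{equation}

\emph{Step 2: the deterministic weights.} The vector $a$ maximizes
\[
 a\mapsto L_{\bar g}\Bigl(\sum_ja_jz_j\Bigr)-NJ^{-1}|a|^2,
\]
and the maximum equals $\1'z$. Thus, for every $j\le J$,
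\[
 L_{\bar g}(z_j)-N/J\le\1'z\le L_{\bar g}(z)\le I_{\bar g}(E)=I+o(N).
\]
Let $\eta>0$. By Theorem~\ref{thm:local} and \eqref{eq:tight}, there is a
fixed $j$ for which the left side eventually exceeds $I-\eta N$. Hence $\1'z$
and $L_{\bar g}(z)$ are both $I+o(N)$. So are $z'\Sigma_{\bar g}z$,
$z'\Sigma_gz$ and $L_g(z)$.

By \eqref{eq:primal}, $\sum_t(w-z)(t)Y(t)=o_P(N^{1/2})$. Together with
\eqref{eq:hat}, this proves both limits. The last assertion follows because
$\sqrt I\,\hat\mu_{\rm kr}$ is standard normal. \qed

\section{Proofs for Section \ref{sec:band}}\label{app:band}

Let $A$ be a compact set of positive volume, and now write
$e_x(k)=e^{2\pi ik\cdot x}\in L^2(A)$. Let $v_A(x,\varphi)$ be the squared
distance from $e_x$ to the closed span of $\{e_t:t\in\varphi\}$. If
$f\in L^2$ has spectrum in $A$ and vanishes on $\varphi$, then
\begin{equation}\label{eq:v}
 |f(x)|^2\le v_A(x,\varphi)\,\|f\|_2^2 .
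\end{equation}

\begin{lem}\label{lem:dim}
Every stationary point process of intensity $\lambda$ satisfies
$\Eb\,v_A(0,\Phi)\ge|A|-\lambda$. If $\Phi$ is ergodic and deletion tolerant,
then almost surely:
\begin{itemize}
\item[(a)] if $\lambda<|A|$, then $v_A(t,\Phi\setminus\{t\})>0$ for all
$t\in\Phi$;
\item[(b)] if $\lambda>|A|$, then $v_A(\cdot,\Phi)\equiv0$.
\end{itemize}
\end{lem}
\begin{proof}
Let $n(t)=\#(\Phi\cap(t+\Box_1))$. The sum of $1/n(t)$ over any unit cube is
at most $1$. So by the Plancherel--P\'olya inequality, the operator
\[
 B:L^2(A)\to\ell^2(\Phi),\qquad
 B\phi=\bigl(n(t)^{-1/2}\langle\phi,e_t\rangle\bigr)_{t\in\Phi},
\]
is bounded. Let $P$ be the partial isometry in its polar decomposition. It is
the strong limit of $B(B^*B+j^{-1})^{-1/2}$, so it is measurable and
covariant under translations. We have
\[
 \sum_{t\in\Phi}|\langle Pe_x,\delta_t\rangle|^2=|A|-v_A(x,\Phi),\qquad
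 \int|\langle Pe_x,\delta_t\rangle|^2dx=\|P^*\delta_t\|^2\le1 .
\]
The last inequality is an equality if $\delta_t$ is in the range of $B$. By
stationarity (the mass transport principle),
\begin{equation}\label{eq:mtp}
 |A|-\Eb\,v_A(0,\Phi)=\Eb\sum_{t\in\Phi\cap[0,1]^d}\|P^*\delta_t\|^2\le\lambda .
\end{equation}

Now let $\Phi$ be ergodic and deletion tolerant. Suppose that
$\ker B\ne\{0\}$ with positive probability, and hence almost surely. For a
unit vector $\phi\in\ker B$ we have
$v_A(x,\Phi)\ge|\langle\phi,e_x\rangle|^2$. The right side is analytic in $x$
and not identically zero, so it is positive almost everywhere. By
stationarity, $v_A(0,\Phi)>0$ almost surely.

Deletion tolerance then gives $v_A(t,\Phi\setminus\{t\})>0$ for all
$t\in\Phi$. So every $\delta_t$ is in the range of $B$, and \eqref{eq:mtp}
becomes $|A|-\lambda=\Eb\,v_A(0,\Phi)>0$. This is impossible if
$\lambda>|A|$, which proves (b). If $\lambda<|A|$, then \eqref{eq:mtp} shows
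that the kernel is indeed non-trivial, which proves (a).
\end{proof}

\begin{lem}\label{lem:prop}
For $\kappa,c>0$ there is $\beta\in(0,1)$ with the following property. Let
$T>0$, and let $f$ be entire of exponential type at most $\kappa T$. Suppose
that $|f|\le1$ on $\R$ and $|f(x)|\le e^{-cTx}$ on $[0,1/4]$. Then
$|f(\zeta)|\le e^{-\beta T}$ for all complex $\zeta$ with $|\zeta|\le\beta$.
\end{lem}
\begin{proof}
The Poisson inequality for functions of exponential type
\cite[Chap.~6]{Boas} gives, for $y=\operatorname{Im}\zeta\ne0$,
\[
 T^{-1}\log|f(\zeta)|\le\Theta(\zeta):=
 \kappa|y|-\frac c\pi\int_0^{1/4}\frac{|y|\,x}{|\zeta-x|^2}\,dx .
\]
On the circle $|\zeta|=\varrho<1/4$, restricting the integral to
$x\ge\varrho$ gives
\[
 \Theta(\zeta)\le|y|\Bigl(\kappa-\frac c{4\pi}\log\frac1{4\varrho}\Bigr).
\]
Fix $\varrho$ so small that this is negative. The function $\Theta$ is
locally bounded, and it is continuous off $\R$. So its mean over a circle of
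radius $\varrho$ depends continuously on the center. The assertion follows
because $\log|f|$ is subharmonic.
\end{proof}

In the next two proofs, $\rho$ is the inverse Fourier transform of a smooth
even probability density supported in $\Box_\eps$. Thus
$|\rho|\le\rho(0)=1$, and $\rho\ge1/2$ on $\Box_1$ if $\eps$ is small. We
also use the following identity. If $F$ is a square-integrable stationary
field determined by $\Phi$, and $\phi$ is an even Schwartz function, then by
stationarity
\begin{equation}\label{eq:camp}
 m\bigl(z\cdot(F*\phi)\bigr)=\Eb\bigl[F(0)\,(\xi_z*\phi)(0)\bigr],
 \qquad z\in\ZZ .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:nyquist}(a)]
Choose a compact symmetric set $A\subset S\setminus\{0\}$ with $|A|>\lambda$.
Choose $\eps$ so small that $A\cap\Box_{3\eps}=\emptyset$ and $g_\eps>0$ on
$A'=(A\cup\{0\})+\Box_{3\eps}$. Put
\[
 \Psi=\{t\in\Phi_r:v_A(t,\Phi\setminus\{t\})\ge r\}.
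\]
By Lemma~\ref{lem:dim}(a), the intensity $\theta$ of $\Phi\setminus\Psi$
tends to zero with $r$.

For $t\in\Psi$, let $\phi_t$ be the component of $e_t$ orthogonal to all
$e_s$, $s\in\Phi\setminus\{t\}$. Put
$\psi_t(x)=\langle e_x,\phi_t\rangle/\|\phi_t\|^2$. This function has
spectrum in $A$, equals $1$ at $t$, vanishes on $\Phi\setminus\{t\}$ and is
bounded by $(|A|/r)^{1/2}$. Hence $\sum_ty_t\psi_t\,\rho(\cdot-t)$
interpolates the data $y$, has spectrum in $A+\Box_\eps$, and has $L^2$-norm
at most $K_r|y|$.

By \eqref{eq:dual}, $\Psi$ is $g_{\eps'}$-stable for all $\eps'\le\eps$. So
Proposition~\ref{prop:sandwich} applies for these $\eps'$. The assertion on
range parameters follows as in Theorem~\ref{thm:limit}(c).

For the strict inequality, fix $r$ with $\theta<\eps^d$, and put
\[
 h=\sum_{t\in\Psi}\psi_t\,\rho(\cdot-t),\qquad
 v=v_{\Box_{\eps/2}}(\cdot,\Phi\setminus\Psi),\qquad F=(1-h)v .
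\]
These fields are bounded and stationary, and $F$ vanishes on $\Phi$. As in
\eqref{eq:u}, the spectrum of $v$ lies in $\Box_\eps$. The spectrum of $hv$
therefore lies in $A+\Box_{2\eps}$, which avoids $0$, so $hv$ has mean zero.
By Lemma~\ref{lem:dim},
\[
 \Eb F(0)=\Eb v(0)\ge\eps^d-\theta>0 .
\]

Take an even Schwartz function $\phi$ such that $0\le\hat\phi\le\1_{A'}$ and
$\hat\phi=1$ near $(A\cup\{0\})+\Box_{2\eps}$. Then $F*\phi=F$, so the right
side of \eqref{eq:camp} vanishes. If $m(z)=1$, then $(\xi_z*\phi)(0)$ has
mean $1$ and variance at most $\Gamma_z(A')$. The Cauchy--Schwarz inequality
gives
\[
 (\eps^d-\theta)^2\le\|F\|_\infty^2\,\Gamma_z(A').
\]
Hence $\sigma^2(g_{\eps'})\ge g_{\eps'}(0)+c$ for all $\eps'\le\eps$, with
$c>0$ independent of $\eps'$. Let $\eps'\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nyquist}(b)]
Let $S_j=\bar S+\Box_{j\eps}$, with $\eps$ so small that $A=S_4$ has volume
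less than $\lambda$. By Lemma~\ref{lem:dim}(b), $v_A(\cdot,\Phi)\equiv0$.

\emph{Step 1: $\sigma^2(g)=g(0)$.} Take an even real Schwartz function $\phi$
with spectrum in $S_1$ and $\hat\phi=1$ on $S$. Let $F(0)$ be a real
square-integrable function of $\Phi$ that is orthogonal to
$(\xi_z*\phi)(0)$ for all $z\in\ZZ$. Extend it to a stationary field $F$.

Taking $z=\1_{\Phi_r}\operatorname{sign}(F*\phi)$ in \eqref{eq:camp} shows
that $F*\phi$ vanishes on $\Phi$. Almost surely, $(F*\phi)\rho$ is in $L^2$
with spectrum in $A$. It is therefore zero by \eqref{eq:v}. Since $\rho\ne0$
almost everywhere, $F*\phi=0$, and so $\Eb F(0)=0$.

Thus the constant $1$ is a mean square limit of variables
$(\xi_{z_j}*\phi)(0)$. Then $m(z_j)\to1$ and $\Gamma_{z_j}(S)\to0$, which
proves the claim.

\emph{Step 2: interpolation inside the window.} Choose a grid
$\Lambda=\delta\mathbb Z^d$ so fine that
$\|f\|_2^2=\delta^d\sum_{x\in\Lambda}|f(x)|^2$ whenever $f$ has spectrum in
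$A$. Fix $\eta>0$ with
\[
 \eta^2\sup_y\ \delta^d\sum_{x\in\Lambda}\rho(y-x)^2\le1/2 .
\]
Call $x\in\Lambda$ \emph{bad} if $v_A(x,\Phi\cap(x+\Box_R))>\eta^2$. By the
ergodic theorem for $\Lambda$, the bad points have a possibly random density
$\theta_R$. It decreases to zero almost surely as $R\to\infty$.

Let $W=[0,T]^d$ and $W^-=[R,T-R]^d$, and let $D$ be the set of bad points in
$W$. Suppose that $f\in L^2$ has spectrum in $S_3$ and vanishes on
$(\Phi\cap W)\cup D$. Applying \eqref{eq:v} to $f\rho(\cdot-x)$ gives
$|f(x)|\le\eta\|f\rho(\cdot-x)\|_2$ for all $x\in\Lambda\cap W^-$. Summing
the squares, we obtain
\begin{equation}\label{eq:samp}
 \|f\|_2^2\le2\delta^d\sum_{x\in\Lambda\setminus W^-}|f(x)|^2 .
\end{equation}

Let $h=1$ on $\Phi\cap W$ with $\|h\|_g^2=1/V_T$. By \eqref{eq:crude},
$\|h\|_2^2=O(T^d)$. Let $u$ be the function in \eqref{eq:u} for this $D$ and
$b=\eps$, and put
\[
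 \psi=(1-h)(1-u)\rho(\cdot/T).
\]
For $T\ge1$, this function has spectrum in $S_2$ and vanishes on
$(\Phi\cap W)\cup D$. Its norm is $\|\psi\|_2=O(T^{d/2})$.

Choose $c>0$ such that $|\rho(y)|\le1/e$ for $|y|\ge1/c$. Given $x$, let
$n=\lfloor c\dist(x,\R^d\setminus W^-)\rfloor$. If $n\ge1$, apply
\eqref{eq:samp} to $f=\psi\,\rho((\cdot-x)/n)^n$, whose spectrum lies in
$S_3$. This gives
\[
 |\psi(x)|\le|A|^{1/2}\|f\|_2\le(2|A|)^{1/2}e^{-n}\|\psi\|_2 .
\]
The final bound is trivial if $n=0$. Hence
\begin{equation}\label{eq:decay}
 |\psi(x)|\le K_RT^{d/2}e^{-c\dist(x,\R^d\setminus W)},\qquad x\in\R^d .
\end{equation}

\emph{Step 3: extrapolation.} For $x'\in[T/4,3T/4]^{d-1}$, apply
Lemma~\ref{lem:prop} to $\zeta\mapsto\psi(T\zeta,x')/(K_RT^{d/2})$. It shows
that $\psi$ is exponentially small in $T$ on
\[
 W'=[-\beta T,0]\times[T/4,3T/4]^{d-1},
\]
where $\beta$ does not depend on $R$. Let $\Omega=W\cup W'$. In the layer of
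width $\sqrt T$ along the boundary of $W$, use the Cauchy--Schwarz
inequality; in the rest of $W$, use \eqref{eq:decay}. This gives
$\int_\Omega|\psi|=o(T^d)$. By \eqref{eq:u},
\[
 \int_\Omega|1-h|\le2\int_\Omega|\psi|+\|1-h\|_{L^2(\Omega)}\|u\|_2
 \le\bigl(o(1)+K\sqrt{\theta_R}\,\bigr)T^d,
\]
with $K$ independent of $R$. Since $h$ does not depend on $R$, it follows
that $\int_\Omega h=(1+o(1))|\Omega|$. On the other hand, $\Omega$ is a
dilate of a fixed set, so
\[
 \Bigl|\int_\Omega h\Bigr|^2\le\|h\|_g^2\int g\,|\hat\1_\Omega|^2
 =V_T^{-1}\bigl(g(0)+o(1)\bigr)|\Omega| .
\]
Therefore $\limsup T^dV_T\le g(0)/(1+2^{1-d}\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sine}]
In the first two steps, $f$ is a spectral density that is positive exactly on
an interval of length $\omega<\lambda$.

\emph{Step 1: lattices.} We use the following case of
\cite[Thm.~1.1]{Totik}. Let a measure on a circular arc have a continuous,
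almost everywhere positive density. Then at an interior point, $n$ times its
$n$th Christoffel function converges to the ratio of this density to the
equilibrium density of the arc.

For $n$ points with spacing $1/\lambda$, the quantity $1/I_f$ is such a
Christoffel function at the point $1$. The arc has half-angle
$a=\pi\omega/\lambda$. At its midpoint, the measure has density
$\lambda f(0)/(2\pi)$, and the equilibrium density is $1/(2\pi\sin(a/2))$. So
with $T=n/\lambda$,
\[
 I_f/T\longrightarrow\mathcal I(f):=
 \Bigl(f(0)\sin\frac{\pi\omega}{2\lambda}\Bigr)^{-1}.
\]

\emph{Step 2: moving the points.} Let $(t_j)$ and $(t_j')$ be two sequences,
each consisting of distinct points and each of the form $j/\lambda+O(1)$.
Suppose that $\sum_{j\le n}(t_j-t_j')=o(n)$, and let $E$ and $E'$ consist of
their first $n$ terms. We claim that, for small fixed $\eps$,
\begin{equation}\label{eq:move}
 I_f(E')\le I_{f_\eps}(E)+o(n).
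\end{equation}

Let $h=1$ on $E$ with $\|h\|_{f_\eps}^2=I_{f_\eps}(E)=O(n)$. The entire
function $F=1-h$ vanishes on $E$ and satisfies
$|F(x+iy)|\le K\sqrt n\,e^{\pi\omega|y|}$. For $x\in[0,T]$, Jensen's formula
on the disc with center $x$ and radius $\varrho=\min(x,T-x)$ gives
\[
 \log|F(x)|\le O(\log n)-2(\lambda-\omega)\varrho .
\]
Apply Lemma~\ref{lem:prop} at each point of $[0,T]$, in the direction of the
midpoint. It shows that $F$ is exponentially small in $T$ on the set
$\mathcal N$ of complex points within distance $\beta T$ of $[0,T]$.

Let $R(\zeta)=\prod_{j\le n}(\zeta-t_j')/(\zeta-t_j)$. Taking logarithms and
summing by parts gives
\[
 R(\zeta)-1=o(n)/\dist(\zeta,[0,T]),
\]
uniformly on the boundary of $\mathcal N$ and outside it. The function
$F(R-1)$ is entire, and by the maximum principle it is exponentially small on
$\mathcal N$. Outside $\mathcal N$, the last display and
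$\|h\|_2=O(\sqrt n)$ apply. Together these give $\|F(R-1)\|_2=o(\sqrt n)$.

By the Paley--Wiener theorem, the spectrum of $F(R-1)$ lies in the support of
$f_\eps$, where $f$ is bounded below. So $\|F(R-1)\|_f=o(\sqrt n)$. The
function $1-FR=h-F(R-1)$ equals $1$ on $E'$, which proves \eqref{eq:move}.

\emph{Step 3: general designs.} Cut the line into blocks of length
$M/\lambda$, where $M$ is an integer. By a fixed rule, delete or add as few
points as possible so that every block contains exactly $M$ points. By the
ergodic theorem for the shift by $M/\lambda$, the changed points have a
density $\theta_M$. By the mean ergodic theorem, $\Eb\,\theta_M\to0$, so
$\liminf\theta_M=0$ almost surely.

Let $t_1<t_2<\cdots$ be the non-negative points of the modified pattern. The
differences $t_j-j/\lambda$ are bounded, and by the ergodic theorem for the
same shift they have a Ces\`aro limit $\tau$. Hence \eqref{eq:move} applies
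in both directions to $(t_j)$ and the lattice $(j/\lambda+\tau)$.

Theorem~\ref{thm:key} compares the modified pattern with $\Phi$, again in
both directions. Let $\theta_M$ and then $b$ tend to zero. For small $\eps$
this yields
\[
 \limsup\frac{I_f(\Phi\cap[0,T])}T\le\mathcal I(f_{2\eps}),\qquad
 \mathcal I(f)\le\liminf\frac{I_{f_{2\eps}}(\Phi\cap[0,T])}T .
\]
Use the first bound with $f=g$. Use the second with
$f(k)=\max_{|q|\le2\eps}g(k+q)$, for which $f_{2\eps}\ge g$. As $\eps\to0$,
both bounds converge to $\mathcal I(g)$.
\end{proof}

\end{document}
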